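# Maps Preserving the Type of a Law with a Density: Borel Maps of $\mathbb R$ and Injective Maps of $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The type of a probability measure $\mu$ is the set of its images under invertible affine maps. Let $T$ be a Borel map which carries every member of the type of $\mu$ to a member of the same type. Two results are proved. (1) If $\mu$ has a density on $\mathbb R^n$ and $T$ is injective, then either $T$ is affine a.e., or $\mu$ is a Cauchy law and $T$ is projective a.e. (2) If $\mu$ is a law on $\mathbb R$ with a nonzero absolutely continuous part, then, with no further condition on $T$, either $T$ is affine a.e. or $\mu$ is a Cauchy law.

No smoothness, moment or support condition is imposed. It follows from (2) that the theorem of Basu and Khatri on gaussian laws extends to every non-Cauchy elliptical type with a density.

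*AMS Subject Classification* 62E10, 60E05

## 1. Introduction and preliminaries

Basu and Khatri [1] asked which measurable maps send one given family of probability measures into another. Parthasarathy [15] singled out the case where both families are the type of a fixed law $\mu$ on $\mathbb R^n$. This case is the subject of the present paper.

Earlier work fixes either the law or the map. For gaussian laws only affine maps occur: see Basu and Khatri [1], Ghosh [3], Mase [11] and Letac and Pradines [9]. Nabeya and Kariya [13] and Parthasarathy [15] study Borel automorphisms and smaller gaussian families. Letac [8] proved that $T$ preserves the Cauchy type on $\mathbb R$ exactly when $T$ or $-T$ is the boundary function of an inner function, that is, a holomorphic self-map of the upper half plane with real boundary values a.e.

In the other direction, Knight [6] showed that an atomless type preserved by the Möbius maps is the Cauchy type. Knight and Meyer [7] did the same for the projective maps of $\mathbb R^n$; see also [2] and [5]. Hassenforder [4] extended Knight's theorem to further maps from Letac's list.

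Here both the law and the map are unknown. Theorem 3.2 determines the injective type preserving maps for every density on $\mathbb R^n$. Theorem 5.4, the main result, shows that for laws on $\mathbb R$ with a nonzero absolutely continuous part, Letac's examples are the only nonaffine ones. Corollary 5.5 treats arbitrary Borel maps for non-Cauchy elliptical densities. Singular laws are not covered, nor are noninjective maps for general densities in dimension $n\ge2$.

The boundary function of an inner function may be nowhere approximately differentiable, so one cannot begin by proving that $T$ is regular. Instead we place $T$ in a compact semigroup of Markov operators. On the line, the identity is isolated in this semigroup unless $\mu$ is symmetric stable. Isolation forces the iterates of a nonaffine map to distort the parameters very slowly. A martingale argument then puts $\mu$ in Pearson's system. The stable and Pearson laws which remain are examined directly.

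We now fix notation. Let $G$ be the group of invertible affine maps of $\mathbb R^n$, with identity $e$ and identity component $G^+$. Put
$$\mu_g=\mu g^{-1},\qquad \mathcal P=\{\mu_g:g\in G\},\qquad \mathcal P^+=\{\mu_g:g\in G^+\}.$$
A Borel map $T$ *preserves the type* of $\mu$ if $\nu T^{-1}\in\mathcal P$ for all $\nu\in\mathcal P$. On the line, $g=(a,b)$ is the map $x\mapsto ax+b$, $a\neq0$.

A *Cauchy law* is a member of the type of the density $c(1+|x|^2)^{-(n+1)/2}$. A *symmetric stable law* on $\mathbb R$ is a member of the type with characteristic function $e^{-|\xi|^\gamma}$, $0<\gamma\le2$.

Absolutely continuous measures are identified with elements of $L^1$, and $\|\cdot\|$ is the total variation norm. The random variable $X$ has law $\mu$ and characteristic function $\phi$. We write $f(x)=\int\hat f(\xi)e^{i\xi x}d\xi$ and call the support of $\hat f$ the *spectrum* of $f$. Unless another measure is named, "a.e." refers to Lebesgue measure. Constants $C$ may change from line to line.

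## 2. Markov operators preserving a type

Until Theorem 5.4 we assume that $\mu$ has a density $p$.

The map $g\mapsto\mu_g$ is norm continuous, and $\|\mu_g-\mu\|\to2$ as $g$ leaves the compact subsets of $G$. Indeed, either most of the mass of $\mu_g$ or of $\mu_{g^{-1}}$ lies in a thin slab, or the mass of $\mu_g$ escapes to infinity. Hence $\mathcal P$ is a manifold, the quotient of $G$ by a compact subgroup. It has at most two components, one of which is $\mathcal P^+$. The span of $\mathcal P^+$ is dense in $L^1$, because the dilates of $p$ form an approximate identity.

A *Markov operator* is a positive linear map $K:L^1\to L^1$ preserving integrals. It has a probability kernel $K(x,dy)$, unique for a.e. $x$, with $K\lambda=\int K(x,\cdot)\lambda(dx)$. Write $K^*f(x)=\int f(y)K(x,dy)$. Let
$$\mathcal K=\{K\text{ Markov}:K\mathcal P\subset\mathcal P\},\qquad \mathcal K_0=\{K\in\mathcal K:K\mu=\mu\},$$
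with the strong operator topology. Multiplication is jointly continuous in this topology.

Suppose that $T$ preserves the type and $Z$ is a null set. Then every translate of $\mu$ vanishes on $T^{-1}Z$, so $T^{-1}Z$ is null. Thus $K_T\lambda=\lambda T^{-1}$ defines an element of $\mathcal K$. In particular $G\subset\mathcal K$, and $\mathcal K=G\mathcal K_0$.

**Proposition 2.1.** *The semigroup $\mathcal K_0$ is compact and metrizable.*

*Proof.* Any $\nu\in\mathcal P$ is the end of a chain $\mu=\nu_0,\dots,\nu_l=\nu$ in $\mathcal P$ with $\|\nu_i-\nu_{i+1}\|<2$. This holds because the components are connected and any two densities overlap after a translation.

For $K\in\mathcal K_0$ write $K\nu_i=\mu_{h_i}$, with $h_0=e$. Since $K$ is a contraction, $h_i^{-1}h_{i+1}$ lies in a compact set independent of $K$. So $\mathcal K_0\nu$ is relatively compact in $\mathcal P$. A diagonal argument over a countable dense subset of $\mathcal P$ completes the proof. ∎

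We shall use the fact that in a compact semigroup the closure of the powers of any element contains an idempotent [14].

For the rest of this section let $n=1$. Then $G^+\to\mathcal P^+$ is a homeomorphism. By the convergence of types theorem, if members of $\mathcal P$ converge weakly to a law other than a point mass, then the limit is in $\mathcal P$ and the convergence is in norm.

For bounded $F$, the function $x\mapsto \mathbb EF(x+aX)$ tends to $F$ in $L^1_{loc}$ as $a\to0$. Take $F=K^*f$ for a countable convergence determining family of functions $f$. We obtain a sequence $a_j\downarrow0$ such that
$$K\mu_{a_j,x}\to K(x,\cdot)\quad\text{weakly, for a.e. }x.\tag{2.1}$$

Let $f$ be a Schwartz function, or a smooth function with compactly supported derivative. Then $u_f(a,b)=\mathbb Ef(aX+b)$ is smooth and bounded on $G^+$. Its gradient at $e$ is $(\mathbb EXf'(X),\mathbb Ef'(X))$.

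**Lemma 2.2.** *Every vector in $\mathbb R^2$ equals $\nabla u_f(e)$ for some nonnegative $f\in C_c^\infty$.*

*Proof.* These gradients form a convex cone. If the cone lay in a half plane, some nonzero function $(c_1x+c_0)p(x)$ would be monotone. Then $p(x)\ge c/|x|$ near one end of the line, with $c>0$. This contradicts integrability. ∎

## 3. The first characterization theorem

Here $n$ is arbitrary. We use two classical results.

* (Montgomery and Zippin [12, Chapter VI].) A second countable locally compact group acting continuously, effectively and transitively on a connected manifold is a Lie group.
* (Mackey [10].) A continuous action of a second countable locally compact group on a standard measure algebra comes from an action on a standard Borel space with a quasi-invariant measure. That space is unique up to isomorphism of invariant conull subsets.

**Proposition 3.1.** *Let $\Gamma$ be the set of operators in $\mathcal K$ which are isometries of $L^1$. Either $\Gamma=G$, or $\mu$ is a Cauchy law and every element of $\Gamma$ is induced by a projective map.*

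*Proof.* The only idempotent of the compact semigroup $\Gamma_0=\Gamma\cap\mathcal K_0$ is the identity $I$, so $\Gamma_0$ is a group. Hence $\Gamma=G\Gamma_0$ is a topological group. It is locally compact, because $K\mapsto K\mu$ is proper. The open subgroup preserving $\mathcal P^+$ acts effectively and transitively on $\mathcal P^+$. So $\Gamma$ is a Lie group.

Elements of $\Gamma$ are positive and have positive inverses, so $\Gamma$ acts on the measure algebra of $\mathbb R^n$. Realize this action on a Borel space. By the uniqueness statement, applied to $G$, that space contains a conull $G$-orbit isomorphic to $\mathbb R^n$. We may therefore take it to be a homogeneous space $Y$ of $\Gamma$, with its smooth measure class.

The orbit map $\mathbb R^n\to Y$ of the translations is an injective analytic immersion with conull image. It identifies $\mathbb R^n$ with a dense open subset of $Y$. Thus each element of $\Gamma$ is induced by a point map. Moreover, the Lie algebra $\mathfrak l$ of $\Gamma$ is a finite dimensional algebra of analytic vector fields on $\mathbb R^n$ containing the affine fields.

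The description of such algebras is classical, and we recall the argument. Bracketing with $\mathcal E=\sum x_i\partial_i$ multiplies the Taylor component of degree $d$ by $d-1$. So $\mathfrak l$ is spanned by homogeneous polynomial fields.

Suppose the top degree is $d\ge2$. The part $\mathfrak l_d$ of that degree is abelian and is a $\mathfrak{gl}_n$-module. The fields of degree $d$ split into two inequivalent irreducible modules: the polynomial multiples of $\mathcal E$ and, if $n\geq 2$, the divergence free fields. The latter module is not abelian, since $[x_2^d\partial_1,x_1^d\partial_2]\ne0$. So $\mathfrak l_d$ is the former.

The field $x_1^{d-1}\mathcal E$ and its $(d-2)$th derivative in $x_1$ belong to $\mathfrak l$ and are tangent to the first axis. On that axis their bracket is a nonzero multiple of $(d-2)x_1^{d+1}\partial_1$. Hence $d=2$. Therefore $\mathfrak l$ is either the affine algebra or the algebra $\mathfrak{sl}_{n+1}(\mathbb R)$ of projective fields.

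In the first case $\Gamma$ normalizes the translations, which form the nilradical. A point map $T$ inducing an element of $\Gamma$ then satisfies $T(x+b)=T(x)+Ab$ for each $b$ and a.e. $x$, with $A$ linear and invertible. So $T$ is affine a.e.

In the second case, the automorphism of $\mathfrak l$ induced by such a $T$ sends the stabilizer of $x$ to that of $T(x)$ for a.e. $x$. Every automorphism of $\mathfrak{sl}_{n+1}(\mathbb R)$ is a conjugation by an element of $GL_{n+1}(\mathbb R)$, possibly composed, when $n\ge2$, with minus the transpose. The second kind sends stabilizers of points to stabilizers of hyperplanes, so it is excluded. Hence $T$ is projective a.e. Also, $\Gamma$ contains the identity component of the projective group.

We conclude as in [2]. Since $\Gamma=\Gamma_0G$ and $G$ fixes the hyperplane at infinity, $\Gamma_0$ is transitive on hyperplanes. Being compact, it preserves an inner product on $\mathbb R^{n+1}$ up to scale, so it is also transitive on points. Its invariant probability $\mu$ is therefore the uniform measure on projective space for this inner product. That measure is a Cauchy law. ∎

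**Theorem 3.2.** *Let $\mu$ have a density on $\mathbb R^n$. Let $T:\mathbb R^n\to\mathbb R^n$ be an injective Borel map preserving the type of $\mu$. Then either $T$ is affine a.e., or $\mu$ is a Cauchy law and $T$ is projective a.e.*

*Proof.* An injective Borel map sends Borel sets to Borel sets. Hence $K_T$ is an isometry, and Proposition 3.1 applies. ∎

## 4. Operators close to the identity

In this section $n=1$. Our aim is Proposition 4.4. Let $\tau(s)=\max(-1,\min(s,1))$. For $K\in\mathcal K$ put
$$m(x)=\int\tau(y-x)K(x,dy),\qquad q(x)=\int\big((y-x)^2\wedge1\big)K(x,dy).$$
Then $m^2\le q\le1$. Put $d(\mu_{a,b})=\min(1,|a-1|+|b|)$ for $a>0$, and $d=1$ on $\mathcal P\setminus\mathcal P^+$. For $g=(a,b)\in G$ let $v(a,b)=d(g^{-1}Kg\mu)$.

**Lemma 4.1.** *There are a compact interval $B$ and functions $f_1,\dots,f_4\in C_c^\infty$ supported in $B$ such that, for all $K\in\mathcal K$,*
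$$v(a,b)\le C\sum_i\Big|\int f_i'(z)\,m(b+az)\,\mu(dz)\Big|+C\int_Bq(b+az)\,\mu(dz).\tag{4.1}$$
*Consequently*
$$v(a,b)^2\le C\int_Bq(b+az)\,\mu(dz).\tag{4.2}$$
*The constant is uniform in $K$ and $b$, and in $a$ on compact subsets of $\mathbb R\setminus\{0\}$.*

*Proof.* Conjugation by $g$ divides displacements by $a$, and $\tau(s/a)=\tau(s)/a+O(s^2\wedge1)$. So it suffices to take $g=e$.

By Lemma 2.2, choose $f_i\ge0$ whose gradients $\nabla u_{f_i}(e)$ are $(\pm1,0)$ and $(0,\pm1)$. If $d(K\mu)$ is less than a suitable $\delta_0$, then
$$d(K\mu)\le C\max_i\int(f_i-K^*f_i)\,d\mu\le C\max_i\int_B(f_i-K^*f_i)\,d\mu$$
for any $B$ containing the supports. The second inequality holds because $K^*f_i\ge0$. Since $K^*f_i-f_i=f_i'm+O(q)$, this gives (4.1).

If $B$ is large and $\int_Bq\,d\mu$ is less than a suitable $\delta_1$, then $K\mu$ is weakly close to $\mu$, so $d(K\mu)<\delta_0$. If $\int_Bq\,d\mu\ge\delta_1$, then (4.1) is trivial. Finally, (4.2) follows from the Cauchy–Schwarz inequality. ∎

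**Lemma 4.2.** *If $K\in\mathcal K$ and $K(x,\cdot)=\delta_x$ a.e. on a nonempty open interval $U$, then $K=I$.*

*Proof.* Let $O$ be the interior of $\{g\in G:K\mu_g=\mu_g\}$. By (4.2), $O$ contains every $g$ with $gB\subset U$. We first prove:

$(*)$ *For a.e. $x$, either $K(x,\cdot)=\delta_x$, or $p$ is a.e. constant near $g^{-1}x$ for each $g\in O$.*

Let $p_g$ be the density of $\mu_g$. Let $\ell=\int_Op_g\,\rho(dg)$, where $\rho$ is a probability equivalent to Haar measure on $O$. If $\ell(x)=0$, the second alternative holds.

Give $(x,y)$ the law $\ell(x)dx\,K(x,dy)$. Both marginals have density $\ell$. For a.e. $g\in O$ we have $\mu_g\ll\ell\,dx$, and the ratio $r_g=p_g/\ell$ satisfies $\mathbb E[r_g(x)\mid y]=r_g(y)$. As $r_g(x)$ and $r_g(y)$ have the same law, the equality case of Jensen's inequality gives $r_g(x)=r_g(y)$ almost surely. Thus, for almost every pair $(x,y)$,
$$\ell(y)\,p(g^{-1}x)=\ell(x)\,p(g^{-1}y)\quad\text{for a.e. }g\in O.$$
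If $x\ne y$, then $g^{-1}x$ and $g^{-1}y$ are independent coordinates on $G$. This proves $(*)$.

For each $x$, the set $\{g^{-1}x:g\in O\}$ contains the complement of a bounded interval. If $\mu$ has unbounded support, $p$ cannot be locally constant on such a set. So $K=I$ in this case.

Now let the support be bounded. We may assume that its convex hull is $[-1,0]$. Take $U$ maximal and suppose that $U\ne\mathbb R$. After conjugating $K$ by an element of $G$, we may assume that $U$ has right endpoint $0$ and contains $[-3,0)$.

For $0<t\le1$ the operators $K^{(t)}=(t,0)^{-1}K(t,0)$ belong to $\mathcal K_0$. By Proposition 2.1, the measures $K^{(t)}\mu_{1,b}$, $0\le b\le2$, are all supported in one interval $[-C,C]$. The measure $\int_0^2\mu_{1,b}\,db$ has density $1$ on $[0,1]$. Hence
$$K(x,[-Ct,Ct])=1\quad\text{for a.e. }x\in(0,t).$$

Fix $t$ with $Ct<1/2$. For $g$ near $e$, the measure $\mu_g$ is carried by $(-3,t)$. Therefore $K\mu_g$ and $\mu_g$ agree on $(-\infty,-1/2)$, a set of positive mass. Both lie in $\mathcal P^+$ and they share two distinct quantiles, so they are equal. Thus $e\in O$.

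Since $p$ is not a.e. constant near $0$, $(*)$ gives $K(x,\cdot)=\delta_x$ a.e. near $0$. This contradicts the maximality of $U$. ∎

For a bounded interval $J$ define
$$N_K(J)=\inf_{h\in G}\frac1{|J|}\int_J\int\Big(\frac{(hy-x)^2}{|J|^2}\wedge1\Big)K(x,dy)\,dx.$$
Then $N_K\le1$ and $N_{hKg}(J)=N_K(gJ)$. The next lemma is a rescaling argument in the spirit of Zalcman [16].

**Lemma 4.3.** *Suppose that $I$ is a limit of elements of $\mathcal K\setminus G$. Then there are constants $C$ and $M\ge3$, operators $K_j\in\mathcal K$ and numbers $0<\varepsilon_j\to0$ such that*
$$N_{K_j}([0,1])=\varepsilon_j,\qquad\int_{-R}^Rq_j\le CR^M\varepsilon_j\quad\text{for all }R\ge1.\tag{4.3}$$

*Proof.* Fix $K\in\mathcal K\setminus G$ and write $N=N_K$. We need four properties of $N$.

(a) If $J'\subset J$ and $|J'|=|J|/2$, then $N(J')\le8N(J)$. This is clear from the definition.

(b) Let $J_i=[i/2,1+i/2]$ for $|i|\le L$, where $L\geq 1$. Suppose that $h_i$ makes the integral defining $N(J_i)$ less than $\varepsilon$. Then the function $q$ of $h_0K$ has integral at most $CL^5\varepsilon$ over $\bigcup J_i$, with $C$ absolute.

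To prove this we may assume that $L^2\sqrt\varepsilon$ is small. By Chebyshev's inequality there are two pairs $(x,y)$, whose points $x$ lie in $J_i\cap J_{i+1}$ and are at least $1/4$ apart, for which $h_iy$ and $h_{i+1}y$ are both within $5\sqrt\varepsilon$ of $x$. Hence
$$|h_ih_{i+1}^{-1}z-z|\le C\sqrt\varepsilon\,(L+|z|),$$
and likewise for the inverse map. Composing, we get $|h_0h_i^{-1}z-z|\le CL\sqrt\varepsilon\,(L+|z|)$. Apply this to $z=h_iy$ when $x\in J_i$ and $|z-x|\le1$. The integral of $q$ over each $J_i$ is then at most $CL^4\varepsilon$.

(c) Each $J$ contains an interval $J'$ of half its length with $N(J')\ge N(J)/C_0$, where $C_0>1$ is absolute. This is (b) with $L=1$.

(d) $N(J)>0$ for every $J$. Otherwise, by the two point argument in (b), a minimizing sequence has a limit point $h\in G$. Then $hK$ is the identity on $J$, and Lemma 4.2 gives $K\in G$.

Choose $M_0$ with $2^{M_0}>C_0$. Call $J$ *good* if
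$$N(J+t|J|)\le2(1+|t|)^{M_0}N(J)\quad\text{for all real }t.$$
For any $J$, choose $t$ at which $N(J+t|J|)(1+|t|)^{-M_0}$ is at least half its supremum. Then
$$J+t|J|\text{ is good},\qquad(1+|t|)^{M_0}\le2/N(J).\tag{4.4}$$

Suppose that $N\ge\delta$ on all good intervals. By (c), $[0,1]$ contains an interval of length $2^{-l}$ with $N\ge C_0^{-l}N([0,1])$. By (d), (4.4) and the choice of $M_0$, for large $l$ there is a good interval of length $2^{-l}$ inside $[-1,2]$.

Double this interval about its centre, apply (a) and (4.4), and repeat. At each step the centre moves by at most $(16/\delta)^{1/M_0}$ times the new length. After $l$ steps we reach a unit interval with $N\ge\delta$, inside a compact set depending only on $\delta$.

This is impossible for $K$ close to $I$. Indeed, testing on indicators of short intervals shows that $K\to I$ implies $q\to0$ in $L^1_{loc}$. Hence, as $K$ varies, there are good intervals with arbitrarily small positive $N$. Rescale them to $[0,1]$ and apply (b). This gives (4.3) with $M=M_0+5$. ∎

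**Proposition 4.4.** *If $I$ is a limit of elements of $\mathcal K\setminus G$, then $\mu$ is a symmetric stable law.*

*Proof.* We may assume that $\mu$ is not a Cauchy law. Take $K_j$, $\varepsilon_j$ and $M$ from Lemma 4.3.

Let $k$ be the convolution of $(1+|x|)^{-M-1}$ with a nonzero nonnegative Schwartz function of compact spectrum. Then $k$ has compact spectrum and is comparable to $(1+|x|)^{-M-1}$. Also $|k'|,|k''|\le Ck$, and $k(x-z)\le C(1+|z|)^{M+1}k(x)$. By (4.3),
$$\varepsilon_j/C\le\int kq_j\le C\varepsilon_j,\qquad\int_{|x|>R}kq_j\le C\varepsilon_j/R\quad(R\geq 1).\tag{4.5}$$

*Step 1: an averaged inequality.* Let $\mathcal F_0$ be the space of real functions $f$ with $\hat f\in C_c^\infty(\mathbb R\setminus\{0\})$. Let $\mathcal F$ be the subspace on which $\mathbb Ef'(X)=\mathbb EXf'(X)=0$. For $f\in\mathcal F$ the function $u_f$ is critical at $e$, so
$$\Big|\int f\,d\nu-\int f\,d\mu\Big|\le C\,d(\nu)^2,\qquad\nu\in\mathcal P.$$

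Take $K\in\mathcal K$, $0<r\le1$, a real $w\in C_c^\infty(\mathbb R\setminus\{0\})$, and a real integrable $\zeta$ of compact spectrum. Apply the last inequality to $\nu=g^{-1}Kg\mu$ with $g=(ra,b)$. Integrate against $w(a)\zeta(b)\,da\,db$ and substitute $x=b+raX$. We get
$$\Big|\iint\Big[H_r\Big(x,\frac{y-x}r\Big)-H_r(x,0)\Big]K(x,dy)\,dx\Big|\le C\iint|w(a)\zeta(b)|\,v(ra,b)^2\,da\,db,\tag{4.6}$$
where
$$H_r(x,t)=\int\zeta(x-rz)W(z,t)\,dz,\qquad W(z,t)=\int\frac{w(a)}{|a|}\,p\Big(\frac za\Big)f\Big(\frac{z+t}a\Big)da.$$

Averaging over $a$ removes the effect of the tails of $p$. Indeed,
$$\int W(z,t)e^{-i\eta z}dz=\int e^{i\xi t}\Big[\int|a|\,w(a)\hat f(a\xi)\,\phi\big(a(\xi-\eta)\big)\,da\Big]d\xi.$$
The bracket vanishes unless $c\le|\xi|\le C$, for some $c>0$. The substitution $a'=a(\xi-\eta)$ shows that it is smooth in $(\xi,\eta)$ for $|\eta|<c$. Multiply it by an even cutoff in $\eta$ which is supported in $(-c,c)$ and equals $1$ on $[-c/2,c/2]$. This defines a Schwartz function $\widetilde W$ on $\mathbb R^2$. It may replace $W$ in $H_r$ whenever the spectrum of $\zeta$ lies in $[-c/2r,c/2r]$.

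Near $\eta=0$,
$$\int\partial_t\widetilde W(z,0)e^{-i\eta z}dz=\int\frac{w(a)}a\,\mathbb E\big[e^{-i\eta aX}f'(X)\big]da.$$
This is $O(\eta^2)$, because $f\in\mathcal F$. Hence $\partial_t\widetilde W(\cdot,0)=\vartheta''$ for a Schwartz function $\vartheta$, and
$$\int\vartheta=\tfrac12\,\mathbb E[X^2f'(X)]\int aw(a)\,da.$$
It follows that
$$\partial_tH_r(x,0)=r^2\zeta_r''(x),\qquad\text{where }\zeta_r(x)=\int\zeta(x-rz)\vartheta(z)\,dz.\tag{4.7}$$

*Step 2: the drift is controlled by $q$.* We claim that if $|\zeta|\le k$ and $\zeta$ has spectrum in $[-\eta,\eta]$, then
$$\Big|\int m\,\zeta''\Big|\le C_\eta\int kq\quad\text{for all }K\in\mathcal K.\tag{4.8}$$

There is an $f\in\mathcal F$ with $\mathbb EX^2f'(X)\ne0$. Otherwise some function $(x^2+c_1x+c_0)p(x)$ would annihilate $f'$ for all $f\in\mathcal F_0$, and so would be a polynomial. Integrability would then make $p$ a Cauchy density.

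With this $f$, choose $w$ so that $\int\vartheta\neq0$. For small $\eta_0$ there is then a real Schwartz function $\vartheta^\dagger$ such that $\zeta*\vartheta^\dagger*\vartheta=\zeta$ whenever $\zeta$ has spectrum in $[-\eta_0,\eta_0]$. Use (4.6) with $r=1$ and with $\zeta*\vartheta^\dagger$ in place of $\zeta$. We have $|\partial_t^iH_1|\le Ck(x)$ for $i\le2$, so (4.7) gives
$$H_1(x,s)-H_1(x,0)=\zeta''(x)\tau(s)+O\big(k(x)(s^2\wedge1)\big).$$
By (4.2), the right side of (4.6) is at most $C\int kq$. This proves (4.8) for $\eta=\eta_0$.

For general $\eta$, conjugate $K$ by the dilation with ratio $a=\eta_0/\eta$. This replaces $m$ by $a^{-1}m(ax)+O(q(ax))$ and $q$ by $O(q(ax))$. Also $|\zeta''|\le C_\eta k$, since $\zeta''$ is the convolution of $\zeta$ with a fixed Schwartz function. Testing against $\zeta(ax)$ gives (4.8).

*Step 3: the right side of (4.6) is negligible.* The sequence $m_j/\sqrt{\varepsilon_j}$ is bounded in $L^2(k\,dx)$. Pass to a subsequence with weak limit $\ell$. By (4.5) and (4.8), $\ell''=0$, so $\ell$ is affine.

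Compose $K_j$ on the left with $y\mapsto y-\sqrt{\varepsilon_j}\,\ell(y)$. The new $q_j$ is at most $C(q_j+\varepsilon_j(1+x^2))$, so (4.3) and (4.5) persist. The new $m_j$ is $m_j-\sqrt{\varepsilon_j}\,\ell+O(\varepsilon_j+q_j)$, locally uniformly. We may therefore assume that $m_j/\sqrt{\varepsilon_j}\to0$ weakly in $L^2_{loc}$. The same holds for $q_j/\sqrt{\varepsilon_j}$, which is bounded in $L^2_{loc}$ and tends to $0$ in $L^1_{loc}$.

Convolution with a compactly supported integrable function turns weak convergence in $L^2_{loc}$ into strong convergence. By (4.1), $\int_{-R}^Rv_j(a,b)^2db=o(\varepsilon_j)$ for all $a\neq0$ and $R$. Inequalities (4.2) and (4.5) give domination in $a$ and control the region $|b|>R$. Hence, for fixed $r$ and $w$,
$$\iint|w(a)|\,k(b)\,v_j(ra,b)^2\,da\,db=o(\varepsilon_j).\tag{4.9}$$

*Step 4: a translation invariant limit.* Let $f\in\mathcal F$ and $w$ be arbitrary again. Take $\zeta=k$ and $r$ small. Put
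$$H(t)=\int\widetilde W(z,t)\,dz=\int w(a)\,\mathbb Ef(X+t/a)\,da.$$
This is a Schwartz function with $H'(0)=0$. The difference $H_r(x,t)-k(x)H(t)$ and its first two derivatives in $t$ are $O(rk(x))$. Moreover $|r^2\tau(s/r)-r\tau(s)|\le r1_{\{|s|>r\}}$. So (4.7) gives
$$H_r(x,s/r)-H_r(x,0)=k(x)\big[H(s/r)-H(0)\big]+rk_r''(x)\tau(s)+O\big(rk(x)((s/r)^2\wedge1)\big).$$

Let
$$Q_{j,r}=\iint k(x)\Big(\frac{(y-x)^2}{r^2}\wedge1\Big)K_j(x,dy)\,dx\ \ge\ \int kq_j.$$
Apply (4.8) to $k_r$, and use (4.5), (4.6) and (4.9). We obtain, with $C$ independent of $r$,
$$\limsup_{j\to\infty}\frac1{Q_{j,r}}\Big|\iint k(x)\Big[H\Big(\frac{y-x}r\Big)-H(0)\Big]K_j(x,dy)\,dx\Big|\le Cr.$$

Let $\pi_{j,r}$ be the law of $t=(y-x)/r$ under the probability $Q_{j,r}^{-1}k(x)(t^2\wedge1)K_j(x,dy)\,dx$. Take weak limit points on $[-\infty,\infty]$, first as $j\to\infty$ and then as $r\to0$. We get a probability $\pi$, independent of $f$ and $w$, such that
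$$\int\frac{H(t)-H(0)}{t^2\wedge1}\,\pi(dt)=0.\tag{4.10}$$
Here the integrand is extended continuously to $0$ and $\pm\infty$.

*Step 5: identification of $\mu$.* Define
$$\psi(\xi)=\int\frac{1-\cos\xi t}{t^2\wedge1}\,\pi(dt),$$
where the integrand is read as $\xi^2/2$ at $t=0$ and as $1$ at $t=\pm\infty$. The function $\psi$ is real, even and continuous. It cannot vanish at two incommensurable points.

Using (4.10) for all even $w$, we find that $\int\hat f(\xi)\phi(\xi)\psi(c\xi)\,d\xi=0$ for all $c>0$ and $f\in\mathcal F$. The two functionals which define $\mathcal F$ inside $\mathcal F_0$ pair $\hat f$ with $i\xi\phi$ and with $\xi\phi'$. So there are real numbers $A_0(c)$, $A_1(c)$ with
$$\psi(c\xi)\phi(\xi)=A_1(c)\,\xi\phi'(\xi)+iA_0(c)\,\xi\phi(\xi)$$
as distributions on $(0,\infty)$.

If $A_1(c)=0$, then $\psi$ vanishes near $0$, which is impossible. Thus $\phi$ solves a linear differential equation on $(0,\infty)$. It is $C^1$ there, has no zeros, and has linear argument.

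The function $\chi=\xi(\log|\phi|)'$ satisfies $\psi(c\xi)=A_1(c)\chi(\xi)$. Hence $\chi(c\xi)=A_1(c)\chi(\xi)/A_1(1)$, and $\chi$ is a nonzero multiple of a power $\xi^\gamma$. Since $\phi$ is a characteristic function, $\phi(\xi)=\exp(ib\xi-C|\xi|^\gamma)$ with $C>0$ and $0<\gamma\le2$. ∎

## 5. The second characterization theorem

We keep $n=1$ until Corollary 5.5. We begin with the two exceptional classes of laws.

**Lemma 5.1.** *If $\mu$ is symmetric stable of index $\gamma\ne1$, then every Borel map $T$ preserving its type is affine a.e.*

*Proof.* Let $p_t$ be the density with characteristic function $e^{-t|\xi|^\gamma}$. There are continuous real functions $\beta(t,x)$ and $s(t,x)>0$ with
$$F_\xi:=\int p_t(x-y)e^{i\xi T(y)}dy=\exp\big(i\xi\beta-|\xi|^\gamma s\big).$$
By (2.1), $\beta(t,\cdot)\to T$ a.e. along a sequence $t\to0$.

Fix one of the variables $t,x$ and call the other $z$. Suppose that $z\mapsto p_t(x-\cdot)\in L^1$ extends holomorphically to a disc with real centre, or to the plane, with norm $C(z)$. Then each $F_\xi$ extends. The identity
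$$F_\xi'/F_\xi=i\xi\beta'-|\xi|^\gamma s'$$
for $\xi=\pm1$ extends $\beta'$ and $s'$ meromorphically, with at most simple poles. The identity then persists for all real $\xi$. The residues of its left side are integers for every $\xi$, so there are no poles. Thus $\beta$ and $s$ extend holomorphically, and
$$-\xi\operatorname{Im}\beta-|\xi|^\gamma\operatorname{Re}s\le\log C(z)\quad\text{for all real }\xi.\tag{5.1}$$

Let $\gamma>1$ and $z=x$. The Fourier transform is bounded from the Sobolev space $H^1$ to $L^1$. Hence the extension is entire, and
$$\log C(z)\le C\big(1+|\operatorname{Im}z|^{\gamma/(\gamma-1)}\big).$$
Letting $\xi\to\infty$ in (5.1) gives $\operatorname{Re}s\ge0$, so $s$ is constant in $z$. Taking $\xi=\pm1$ then shows that $\beta$ is a polynomial whose imaginary part is bounded on $\operatorname{Im}z=1$. Its coefficients are real, so it is affine. Hence the limit $T$ is affine.

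Let $\gamma<1$ and $z=t$. The density $p_t$ is smooth, positive and unimodal, and $p_t(y)\sim ct|y|^{-1-\gamma}$ at infinity [17]. By scaling, $\dot p_t=\partial_tp_t$ has norm $C/t$. So $\partial_t^lp_t=(\dot p_{t/l})^{*l}$ has norm at most $(Cl/t)^l$, and the extension exists near each $t>0$.

Letting $\xi\to\pm\infty$ in (5.1) gives $\operatorname{Im}\beta=0$. So $\beta$ does not depend on $t$, and we may take $T=\beta$, a $C^1$ function. Now
$$s(t,x)=\lim_{\xi\to0}\int p_t(x-y)\,\frac{1-\cos\xi T(y)}{|\xi|^\gamma}\,dy.$$
The fraction tends to $0$ locally uniformly, and $p_t(x-y)/p_1(y)\to t$ as $|y|\to\infty$. Hence $s(t,x)=t\,s(1,0)$.

The law of $(T(x+aX)-T(x))/a$, where $X$ has density $p_1$, is therefore independent of $x$ and $a$. Letting $a\to0$ shows that $|T'|$ is constant. So $T$ is affine. ∎

**Lemma 5.2.** *Suppose that $p$ satisfies Pearson's equation*
$$(P_2p)'=P_1p\tag{5.2}$$
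*in the sense of distributions, where $P_i$ is a real polynomial of degree at most $i$, $P_2\ge0$ and $P_2\not\equiv0$. If $\mu$ is not a Cauchy law, then every Borel map $T$ preserving its type is affine a.e.*

*Proof.* If $P_2$ is constant, then $\mu$ is gaussian and Lemma 5.1 applies. Otherwise we may normalize so that $P_2=x^2+\kappa$, with $\kappa\in\{0,1\}$, and $P_1=c_1x+c_0$.

* If $\kappa=1$, then $p=C(1+x^2)^{c_1/2-1}e^{c_0\arctan x}$. Here $P_1\ne0$, since $\mu$ is not Cauchy.
* If $\kappa=0$, integrability gives, after a reflection if necessary, $c_0>0$ and $p=Cx^{c_1-2}e^{-c_0/x}1_{\{x>0\}}$.

In both cases $(a,b)\mapsto\mu_{a,b}$ is a smooth map from $G^+$ to $L^1$. By (5.2) it is annihilated by
$$L=a(\partial_a^2+\kappa\partial_b^2)+c_1\partial_a+c_0\partial_b.$$
Also $p'/p=(P_1-P_2')/P_2$ is in lowest terms. Hence any other pair of polynomials of degrees at most $2$ and $1$ satisfying (5.2) is a scalar multiple of $(P_2,P_1)$.

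Replacing $T$ by $-T$ if necessary, write $K_T\mu_{a,b}=\mu_{\alpha,\beta}$ with $\alpha>0$ for $a>0$. By Lemma 2.2 the functions $u_f$ supply local coordinates on $G^+$, so $\alpha$ and $\beta$ are smooth. Expand $L[u_f(\alpha,\beta)]=0$ by the chain rule, for $f$ with compactly supported derivative. The uniqueness just noted gives a function $\lambda(a,b)\ge0$ such that, identically in $x$,
$$(\alpha_ax+\beta_a)^2+\kappa(\alpha_bx+\beta_b)^2=\lambda P_2(x),\qquad xL\alpha+L\beta=\frac{a\lambda}\alpha P_1(x).\tag{5.3}$$

Let $\kappa=1$. Where $\lambda>0$, the first equation says that $\Phi=\beta+i\alpha$ is locally a holomorphic or antiholomorphic function of $b+ia$. There the second equation reads
$$(c_0\pm ic_1)\Phi_b=(a\lambda/\alpha)(c_0+ic_1).$$
So $\Phi_b$ has locally constant argument, and is therefore locally constant. Thus the differential of $\Phi$ is locally constant wherever it is nonzero. By continuity it is constant. Hence $\beta$ is affine, and so is $T$ by (2.1).

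Let $\kappa=0$. Then (5.3) gives $\beta_a=0$ and $\beta_b\ge0$. By (2.1) we may take $T=\beta$, which is continuous and nondecreasing. The variables $T(b+X)$ and $T(b)+\alpha(1,b)X$ have the same law. Comparing quantiles shows that $T$ is affine on $(b,\infty)$, for every $b$. ∎

Let $\Pi\in\mathcal K_0$ be the operator sending every probability density to $\mu$. Let $\mathcal N=\mathcal K_0\setminus G$, and let $\mathcal N^j$ be the set of products of $j$ elements of $\mathcal N$.

**Lemma 5.3.** *If $\mu$ is not a symmetric stable law, then every neighbourhood of $\Pi$ contains $\mathcal N^j$ for all large $j$.*

*Proof.* By Proposition 4.4, $G$ is open in $\mathcal K$, so $\mathcal N$ is compact. If $KK'\in G$, then $K'$ is an isometry, and $K'\in G$ by Proposition 3.1. So $\mathcal N$ is a semigroup. We show that its only idempotent is $\Pi$.

Let $E\in\mathcal N$ be idempotent, and let $Z=\{y:E(y,\cdot)=\delta_y\}$. If $Z$ had a density point $x$, then $(a,x)^{-1}E(a,x)\to I$ as $a\to0$, contrary to Proposition 4.4. So $Z$ is null.

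For a.e. $x$ we have $E(x,Z)=0$ and $\int E(y,\cdot)E(x,dy)=E(x,\cdot)$. For such $x$ the law $E(x,\cdot)$ is not a point mass. By (2.1), for a.e. $x$ it belongs to the closure $\mathcal R$ of $E\mathcal P^+$ in $\mathcal P^+$. The set $\mathcal R$ is connected and consists of fixed points of $E$.

If $f$ is bounded and $F=E^*f$, then $E^*F=F$ and $E\mu=\mu$ give
$$\iint(F(y)-F(x))^2E(x,dy)\,\mu(dx)=0.$$
Using countably many $f$, we find $\nu=E(x,\cdot)\in\mathcal R$ such that $E(y,\cdot)=\nu$ for $\nu$-a.e. $y$. Let $A$ be the set where the density of $\nu$ is positive. Every $\rho\in\mathcal R$ satisfies
$$\rho=E\rho\ge\rho(A)\nu.$$

Thus, for $\rho=\mu_g\in\mathcal R$, we have $\rho(A)>0$ if and only if $A\subset g\{p>0\}$ up to a null set. The first condition is open in $g$ and the second is closed. So both hold throughout $\mathcal R$, and $E(y,A)>0$ for a.e. $y$.

The positive measure $\rho-\rho(A)\nu$ is fixed by $E$ and gives no mass to $A$. It must therefore vanish. Hence $\mathcal R$ is a single point and $E=\Pi$.

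The rest is a standard argument on compact semigroups. The compact sets $\mathcal N^j$ decrease to a set $D$ with $D\subset\mathcal ND$. For $K\in D$ we can therefore write
$$K=K_1\cdots K_jD_j\quad\text{for every }j,\qquad K_i\in\mathcal N,\ D_j\in D.$$
Choose a subsequence $j_l$ along which $K_1\cdots K_{j_l}\to P$, $D_{j_l}\to D_\infty$ and $K_{j_l+1}\cdots K_{j_{l+1}}\to S\in\mathcal N$. Then $P=PS$. Since $\Pi$ is a limit of powers of $S$, we get $P=P\Pi=\Pi$. Hence $K=\Pi D_\infty=\Pi$. So $D=\{\Pi\}$, which proves the lemma. ∎

**Theorem 5.4.** *Let $\mu$ be a probability measure on $\mathbb R$ with a nonzero absolutely continuous part. Let $T$ be a Borel map preserving the type of $\mu$. Then either $T$ is affine a.e., or $\mu$ is a Cauchy law and $T$ or $-T$ is a.e. the boundary function of an inner function.*

*Proof.* The description of $T$ in the Cauchy case is Letac's theorem [8]. So we assume that $T$ is not a.e. affine and prove that $\mu$ is Cauchy.

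*Case 1: $\mu$ has a density.* Suppose that $\mu$ is not Cauchy. By Lemmas 5.1 and 5.2, it is not symmetric stable, and it satisfies no equation (5.2) with $P_2\ge0$, $P_2\not\equiv0$.

Consider the smooth $f$ with compactly supported derivative and $\nabla u_f(e)=0$. The Hessians of $u_f$ at $e$ form a linear space, with entries $\mathbb EX^if''(X)$, $i=0,1,2$. Suppose none of them is positive definite. Then they are all orthogonal to some nonzero positive semidefinite matrix. This gives a nonzero $P_2\geq 0$ such that $\mathbb EP_2(X)f''(X)=0$ whenever $\nabla u_f(e)=0$. By linear algebra, (5.2) follows for some $P_1$, which is excluded.

Hence some bounded $f$ has $u_f$ with a strict local minimum at $e$. Choose $0<\delta<1/2$ and $c>0$ such that
$$\int f\,d\nu\ge\int f\,d\mu+c\quad\text{whenever }\nu\in\mathcal P,\ \ \delta/2\le\|\nu-\mu\|\le2\delta.\tag{5.4}$$

Let $0<\varepsilon<\delta/2$, and let $\lambda_J$ be the uniform law on $J$. By Lemma 5.3, choose $j$ such that every operator in $\mathcal N^j$ sends $\lambda_{[0,1]}$, $\lambda_{[0,1/2]}$ and $\lambda_{[1/2,1]}$ to within $\varepsilon$ of $\mu$.

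For $g_0\in G$ write $K_T^i\mu_{g_0}=\mu_{g_i}$. Each $g_i^{-1}K_Tg_{i-1}$ lies in $\mathcal N$, so $g_j^{-1}K_T^jg_0\in\mathcal N^j$. Let $S=h\circ T^j$, with $h\in G$ chosen so that $S$ preserves $\mu$. Then, for every interval $J$, the images under $S$ of the uniform laws on $J$ and on its two halves are within $\varepsilon$ of a single member of $\mathcal P$. For $J=[0,1]$ that member is $\mu$.

Let $x$ be uniform on $[0,1]$. Let $J_l(x)$ be the dyadic interval of length $2^{-l}$ containing $x$, and put $M_l=\lambda_{J_l(x)}S^{-1}$. Then $\int f\,dM_l$ is a bounded martingale. Almost surely $M_l\to\delta_{S(x)}$ weakly. So the first time $l^*$ at which $\|M_l-\mu\|\ge\delta$ is almost surely finite, and it is at least $1$.

Both $M_{l^*-1}$ and $M_{l^*}$ are within $\varepsilon$ of one $\nu\in\mathcal P$. This $\nu$ therefore lies in the range covered by (5.4). By optional stopping,
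$$\int f\,d\mu+\varepsilon\|f\|_\infty\ \ge\ \int f\,dM_0\ =\ \mathbb E\int f\,dM_{l^*}\ \ge\ \int f\,d\mu+c-\varepsilon\|f\|_\infty.$$
This is false for small $\varepsilon$. Hence $\mu$ is Cauchy.

*Case 2: $\mu=c\lambda+(1-c)\sigma$, where $0<c<1$, $\lambda$ is absolutely continuous and $\sigma$ is singular.* We show that this cannot occur.

If $Z$ is null, then $\mu_g(T^{-1}Z)\le1-c$ for all $g$. Letting the scale tend to $0$ shows that $T^{-1}Z$ is null. Hence $\lambda_gT^{-1}$ is absolutely continuous. Comparing masses, we see that $\mu_gT^{-1}=\mu_h$ implies
$$\lambda_gT^{-1}=\lambda_h,\qquad\sigma_gT^{-1}=\sigma_h.$$

By Case 1, $\lambda$ is Cauchy, and we may take it to be standard. After changing the sign of $T$ if necessary, $T$ is the boundary function of an inner function $\Phi$. By Poisson's formula for $e^{i\xi\Phi}$, $\xi>0$, we have $h=(\pm\alpha,\beta)$ for $g=(a,b)$ with $a>0$, where $\beta+i\alpha=\Phi(b+ia)$.

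Let $Z$ be a symmetric null set carrying $\sigma$. By Fubini's theorem there is a point $z$ such that $(T(b+az)-\beta)/\alpha\in Z$ for a.e. $(a,b)$. Put $x=b+az$. For a.e. $x$, the real analytic function
$$a\mapsto\frac{T(x)-\beta(a,x-az)}{\alpha(a,x-az)}$$
lies in the null set $Z$ for a.e. $a>0$. It is therefore constant.

Thus $\Phi$ maps almost every ray of direction $i-z$ into a straight line. Consequently $(i-z)\Phi''\overline{\Phi'}$ is real everywhere, and $\Phi''/\Phi'$ is constant. So $\Phi(\omega)$ is either affine or of the form $C_1+C_2e^{C_3\omega}$ with $C_2C_3\neq0$. In the second case the constants are real, because $\Phi$ is real on $\mathbb R$. Then $\operatorname{Im}\Phi$ changes sign in the upper half plane, which is impossible. Hence $\Phi$ and $T$ are affine, a contradiction. ∎

**Corollary 5.5.** *Let $\mu$ be a spherically symmetric law with a density on $\mathbb R^n$, other than a Cauchy law, and let $\mu^1$ be its first marginal. Let $T:\mathbb R^n\to\mathbb R^m$ be Borel. Suppose that, under every $\mu_g$, the law of each coordinate of $T$ is a point mass or belongs to the type of $\mu^1$. Then $T$ is affine a.e. In particular, every Borel map preserving the type of $\mu$ is affine a.e.*

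*Proof.* We may take $m=1$. The marginal $\mu^1$ has a density. It is not Cauchy, because it determines $\mu$.

Write $X=(X_1,X')$. For bounded Borel $F$,
$$\mathbb EF(b+aX_1,x'+\varepsilon X')\to\mathbb EF(b+aX_1,x')\quad\text{in }L^1_{loc}(dx')\text{ as }\varepsilon\to0.$$
Argue as for (2.1). For a.e. $x'$, the law of $T(b+aX_1,x')$ is then a point mass or a member of the type of $\mu^1$. This holds first for rational $(a,b)$, and then for all $(a,b)$ with $a\neq0$ by norm continuity.

A point mass is at distance $2$ from every other law of these two kinds. The chains used in Proposition 2.1 therefore show that $T(\cdot,x')$ is either a.e. constant or preserves the type of $\mu^1$. By Theorem 5.4 it is a.e. affine.

The same argument applies in every direction. The coordinate directions show that $T$ is a.e. a polynomial. Its second derivative in every direction vanishes, so it is affine. ∎

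**Remark 5.6.** The conclusion of Proposition 4.4 cannot be strengthened. If $\mu$ is a centred symmetric stable law, then convolution with $\mu_{a,0}$ belongs to $\mathcal K\setminus G$ and tends to $I$ as $a\to0$.

**Remark 5.7.** Theorem 5.4 needs some hypothesis on $\mu$, since every injective Borel map preserves the type of a two point law. We do not know whether the theorem holds for all singular continuous laws. Nor do we know whether injectivity can be dropped from Theorem 3.2 when $n\ge2$.
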